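# Subspace Clustering up to the Exact Breakdown Point of Bounded Noise: A Group-Coherence Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract**—Coherence-based guarantees for subspace clustering under bounded noise require the noise level $\varepsilon$ to vanish as the subspace dimension $d$ grows. We determine the exact level at which clustering becomes impossible, and reach it in polynomial time. The main tool is a coherence between groups of points. Suppose that a fixed number of high-dimensional clusters are separated by an angle $\theta$ in the associated metric. For every $\varepsilon<\sin(\theta/4)$, our algorithm clusters all but an arbitrarily small fraction of the points from $O(d)$ samples. The subspaces may intersect, their dimensions may be unknown and unequal, and the data may be anisotropic. At $\varepsilon=\sin(\theta/4)$, every algorithm fails on a constant fraction in the worst case. We also find the exact minimax error for small noise. For uniform data on an even number of subspaces of affinity at most $\rho$, and $\sqrt{(\log N)/d}\ll\varepsilon\ll1$, it is $(1+o(1))\,\varepsilon^2d/(1-\rho^2)$ points per cluster, independently of the sample size $N\gg d$.

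## 1 INTRODUCTION

Sparse subspace clustering (SSC) [2] links each data point to a few neighbors and then partitions the resulting graph. The neighbors are found by $\ell_1$-minimization [2-3], or greedily by matching pursuit (MP) and orthogonal matching pursuit (OMP) [4-5]. Most guarantees establish the *subspace detection property* (SDP), which says that no selected neighbor comes from a wrong cluster.

Several works treat noise that is arbitrary apart from a bound $\varepsilon$ on its norm. Wang and Xu [6] and Charles, Jalali and Willett [7] analyzed the Lasso. Wang, Wang and Singh [8] added a merging step to obtain exact clustering. Wu et al. [1] analyzed MP and OMP by bounding how far noise can move the coherence of two points. For uniform data, all these guarantees need $\varepsilon$ of order $d^{-1/2}$ or less, up to logarithms. For the related task of finding one subspace among outliers (see, e.g., [11]), the algorithm of [9] tolerates inverse-polynomial perturbations, and that of [10] tolerates constant relative perturbations when $d=O(1)$.

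The question behind [1] is how worst-case noise limits the final clustering accuracy. We answer it with two sharp results: the breakdown point, attained in polynomial time, and the minimax error for small noise, with its constant. To our knowledge neither was known, even for two orthogonal subspaces. Our starting point is that noise moves the angle between two *groups* of points no further than the angle between two points. Two random points of one subspace are almost orthogonal, whereas two large groups from it are almost parallel. The difficulty is to find such groups without knowing the labels.

Several ingredients are classical. The angle between groups is the Bures angle of quantum information theory [12], and our partial whitening is suggested by the square-root measurement [13]. The grouping step is a spectral form of weak regularity [14]. Over-segmentation followed by merging appears in [2] and [8]. The enclosing-ball argument in Section 4.4 is the one behind Kirszbraun's theorem [15].

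Section 2 sets up the model and the algorithm. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2 SIGNAL MODEL

The indices $1,\dots,N$ are partitioned into clusters $C_1,\dots,C_L$, with $L\ge2$ and $|C_k|\ge wN$ for some $w>0$. For $i\in C_k$, the unit vector $x_i$ lies in a subspace $\mathcal S_k\subset\mathbb R^n$ of dimension $d_k\le d$, with orthogonal projection $P_k$. We observe $y_i=x_i+e_i$.

**Assumption 2.1.** *The noise satisfies $\|e_i\|\le\varepsilon<1$. It may be random and may depend on all subspaces, labels and clean points, but not on the random choices of the algorithm.* □

Put $\alpha=\arcsin\varepsilon$ and $\bar y_i=y_i/\|y_i\|$, so that $x_i^T\bar y_i\ge\cos\alpha$. The *error* of a clustering is the number of misassigned points under the best matching of labels. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The matrix with columns $x_i$, $i\in A$, is $X_A$.

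For positive semidefinite matrices of trace one, the *Bures angle* is
$$\angle(\Sigma,\Sigma')=\arccos\|\Sigma^{1/2}\Sigma'^{1/2}\|_*.$$

**Definition 2.2 (Group Coherence).** *For nonempty index sets $A$ and $B$, let*
$$\mu_X(A,B)=\frac{\|X_A^TX_B\|_*}{\sqrt{|A||B|}},\qquad \angle_X(A,B)=\arccos\mu_X(A,B).$$
*Among sets of size at least $m$, let $\theta_{\rm in}(m)$ be the largest angle between two subsets of one cluster, and $\theta_{\rm out}(m)$ the smallest angle between subsets of different clusters. Define $\angle_Y$ in the same way from the $\bar y_i$.* □

For single points, $\mu_X$ is the usual coherence $|x_i^Tx_j|$.

**Definition 2.3 (Flatness).** *The clean data are $(K,m)$-flat if there is $R\succeq0$, with $\|R\|_F\le1$ and range containing all $x_i$, such that $G=X^TR^\dagger X$ satisfies*
$$\sum_{i\ne j}G_{ij}^4+\frac Nm\sum_iG_{ii}^2\le KN^2.\qquad\square$$

Our basic guarantee is deterministic. We will apply it to the following random model.

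**Assumption 2.4.** *The clean points are independent and identically distributed within each cluster, and the clusters are independent. A point $x$ of cluster $k$ has $\mathbb E\,xx^T=\Sigma_k$, and*
$$\mathbb E(u^Tx)^4\le\kappa\,(u^T\Sigma_ku)^2,\qquad \operatorname{Var}(x^TQx)\le\nu\|Q\|^2$$
*for all vectors $u$ and symmetric matrices $Q$. Moreover, $\angle(\Sigma_k,\Sigma_l)\ge\theta$ for $k\ne l$.* □

The standard example is *uniform data*, drawn uniformly from the unit sphere of each $\mathcal S_k$. There $\kappa=3$, $\nu=2/\min_kd_k$, and
$$\cos\angle(\Sigma_k,\Sigma_l)=\frac{\|P_kP_l\|_*}{\sqrt{d_kd_l}}\le\frac{\|P_kP_l\|_F}{\sqrt{\min(d_k,d_l)}}.\tag{1}$$
The right-hand side is the subspace *affinity* used in [1] and [5].

Table I gives the algorithm. The constants $c$ and $\tau$ are specified in Section 4.2.

**TABLE I. CLUSTERING BY GROUP COHERENCE**

**Input:** the observed points and parameters $\alpha,\theta_0,\delta,c,\tau$.

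1. *Denoise.* Over $Z=[z_1\cdots z_N]\in\mathbb R^{n\times N}$ and symmetric $R,G$, minimize $\sum_{i\ne j}G_{ij}^4+c^{-1}\sum_iG_{ii}^2$ subject to
$$\begin{bmatrix}R&Z\\Z^T&G\end{bmatrix}\succeq0,\quad\|R\|_F\le1,\quad\|z_i\|\le1,\quad z_i^T\bar y_i\ge\cos\alpha.$$
2. *Embed.* Put $H_{ij}=G_{ij}^2$ for $i\neq j$ and $H_{ii}=0$. Let $(\lambda_t,v_t)$, $t\le T$, be the orthonormal eigenpairs of $H$ with $\lambda_t>\tau N$. Put $\varphi_i=(\sqrt{\lambda_t}\,v_t(i))_{t\le T}$.
3. *Group.* Tile $\mathbb R^T$ by cubes of diameter $\sqrt\tau$. The indices whose $\varphi_i$ fall in one cube form a *group*. Let $B(i)$ be the group of $i$.
4. *Select neighbors.* Let $\Gamma_i$ be the union of all groups $B$ with $\angle_Y(B(i),B)\le\theta_0$.
5. *Output.* Call $i$ *stable* if $|\Gamma_i\triangle\Gamma_j|\le\delta N/2$ for more than $\delta N/2$ indices $j$. Scan the stable indices, and output $\Gamma_i$ whenever it differs from every earlier output in more than $2\delta N$ elements.

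Step 1 is a convex program, and a feasible point with at most twice the optimal value suffices. The running time is therefore polynomial in $n$ and $N$, with an absolute exponent.

## 3 MAIN RESULTS

Let $r$ be the in-radius of the clusters and $\mu$ their incoherence, whose definition varies slightly between papers. SDP was proved in [6] for $\varepsilon\le r(r-\mu)/(2+7r)$, and in [7] for $\varepsilon<(r-\mu)/5$. The first condition of [1] likewise asks the gap between in-radius and coherence to exceed a noise penalty. For uniform data, $r=O(\sqrt{(\log N)/d})$.

The next lemma plays for groups the role that [1, Lemma 3.1] plays for points.

**Lemma 3.1.** *For all nonempty $A$ and $B$, we have $|\angle_Y(A,B)-\angle_X(A,B)|\le2\alpha$.* □

Large groups from single clusters can thus be compared correctly whenever $4\alpha<\theta_{\rm out}-\theta_{\rm in}$. Our first theorem shows that, on flat data, the same inequality allows them to be found efficiently.

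**Theorem 3.2 (Deterministic Guarantee).** *Let $w,g>0$, $K\ge1$ and $0<\delta<w/2$. There are $c,\tau>0$, depending only on these numbers, with the following property. Suppose that for some $m\le cN$ the clean data are $(K,m)$-flat and*
$$\theta_{\rm in}(m)+2\alpha+g\ \le\ \theta_0\ \le\ \theta_{\rm out}(m)-2\alpha-g.\tag{2}$$
*Then, for every admissible noise, Table I outputs exactly $L$ sets, and they can be ordered so that*
$$|\widehat C_k\triangle C_k|\le\delta N,\qquad1\le k\le L.\tag{3}$$ □

Assigning each point to any output set that contains it, and the remaining points arbitrarily, gives error at most $L\delta N$.

**Theorem 3.3 (Exact Breakdown Point).** *Let $0<\theta\le\pi/2$.*

*(a) Fix $\varepsilon<\sin(\theta/4)$, $\kappa$, $w$ and $0<\delta<w/2$. There is $c'>0$ such that the following holds under Assumption 2.4 whenever $d\le c'N$ and $\nu\le c'$. With probability at least $1-\delta$, Table I with $\theta_0=\theta/2$ and suitable constants $c,\tau$ achieves (3) for every admissible noise.*

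*(b) Let $\varepsilon\ge\sin(\theta/4)$. For all $L\ge2$, $d$, $M$ and $n\ge Ld$, there are two models of uniform data, with separation $\theta$ and $N=(L+1)M$, in which every cluster has at least $M$ points. For suitable noise, every algorithm has expected error at least $M/2$ on one of them.* □

For the last theorem, fix $L$, $w\le1/L$ and $0\le\rho<1$. Let $n\ge Ld$, and let $L$ divide $N$. Consider uniform data on $d$-dimensional subspaces of pairwise affinity at most $\rho$. Let $\mathcal R$ be the smallest expected error that a randomized algorithm can guarantee over all such subspaces, partitions and admissible noise.

**Theorem 3.4 (Exact Minimax Error).** *If $N/d\to\infty$, $\varepsilon\to0$ and $\varepsilon^2d/\log N\to\infty$, then*
$$\bigl(2\lfloor L/2\rfloor-o(1)\bigr)\frac{\varepsilon^2d}{1-\rho^2}\ \le\ \mathcal R\ \le\ \bigl(L+o(1)\bigr)\frac{\varepsilon^2d}{1-\rho^2}.\qquad\square$$

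We add several remarks.

1. The threshold does not depend on the dimensions. For orthogonal subspaces it is $\sin(\pi/8)\approx0.383$, a signal-to-noise ratio of $8.34$ dB in the convention $\mathrm{SNR}=1/\varepsilon^2$ of [1]. If all principal angles equal $\theta$ and the subspaces are known, the nearest-subspace rule tolerates $\alpha<\theta/2$. Not knowing the subspaces therefore halves the tolerable angle, and requiring polynomial time costs nothing further.

2. For even $L$, Theorem 3.4 gives the worst-case form of the accuracy-versus-SNR curve that [1] plots for random noise. With $M=N/L$, the optimal correct clustering rate (CCR) satisfies
$$1-\mathrm{CCR}=\frac{1+o(1)}{(1-\rho^2)\cdot(M/d)\cdot\mathrm{SNR}}.$$

3. No argument based on SDP can reach these noise levels. The construction in Section 4.5 with $s=1$ uses noise $O(\sqrt{(\log N)/d})$, and produces a point that has no neighbor correct under both of two indistinguishable models. Any rule that selects a neighbor for every point then violates SDP with probability at least $1/2-o(1)$ in one of them.

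4. The constant $c$ is exponentially small in a polynomial of $K/(wg\delta)$. The sample size in Theorem 3.3 is thus linear in $d$, but with a very large factor. The estimator behind Theorem 3.4 is not claimed to be efficient.

## 4 MATHEMATICAL PROOFS

We use three standard facts about the Bures angle [12, Sec. 9.2].

- **(F1)** If $\Sigma=UU^T$ and $\Sigma'=VV^T$, then $\cos\angle(\Sigma,\Sigma')=\|U^TV\|_*$. This is at least $\operatorname{tr}(U^TV)$ when $U$ and $V$ have the same shape.
- **(F2)** The angle satisfies the triangle inequality.
- **(F3)** $1-\cos\angle(\Sigma,\Sigma')\le\frac12\|\Sigma-\Sigma'\|_*$.

### 4.1 Proof of Lemma 3.1

Let $\Sigma_A^X=X_AX_A^T/|A|$, and define $\Sigma_A^Y$ from the $\bar y_i$. By (F1), $\angle_X(A,B)=\angle(\Sigma_A^X,\Sigma_B^X)$, and likewise for $Y$. Also by (F1),
$$\cos\angle(\Sigma_A^X,\Sigma_A^Y)\ge\frac1{|A|}\sum_{i\in A}x_i^T\bar y_i\ge\cos\alpha.$$
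The same holds for $B$, and (F2) gives the lemma. □

### 4.2 Proof of Theorem 3.2

By (2), $g\le\pi/4$. Put
$$\gamma=\sin^2(g/3),\qquad\beta=\delta w^2\gamma/8,\qquad\tau=\beta g^4/8.$$
Let $J$ bound the number of cubes of Step 3 that meet a ball of radius $\sqrt{K/(\tau\beta)}$, in every dimension at most $K/\tau^2$. Put
$$c=\min\{\beta^2g^4/(2K),\ \beta/(2J)\}.$$
The hypotheses remain true when $m$ increases, so we take $m=cN$.

The choice $Z=X$, with $R$ and $G$ from Definition 2.3, is feasible in Step 1. Hence the computed solution satisfies
$$\|H\|_F^2\le KN^2,\qquad\sum_iG_{ii}^2\le cKN^2.\tag{4}$$
(For an approximate solution, replace $K$ by $2K$ throughout.) The key step is that the groups are almost pure. Its proof is at the end of this subsection.

**Lemma 4.1.** *For $k\ne l$, summing over all groups $B$,*
$$\sum_B\min\{|B\cap C_k|,|B\cap C_l|\}<\beta N.\qquad\square$$

Give each group the label of its most frequent cluster, and call the other points of the group *minority* points. Since $L\le1/w$, Lemma 4.1 bounds their total number by $\beta N/w^2$.

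Call a group *good* if it has at least $2m$ points, of which at most a fraction $\gamma$ are minority points. Call a point *good* if it is a non-minority point of a good group, and *bad* otherwise.

*There are few bad points.* Groups with a minority fraction above $\gamma$ contain at most $\beta N/(w^2\gamma)$ points. By (4), $T\le K/\tau^2$ and
$$\sum_i\|\varphi_i\|^2=\sum_{t\le T}\lambda_t\le\frac{\|H\|_F^2}{\tau N}\le\frac{KN}{\tau}.$$
So all but $\beta N$ points lie in at most $J$ groups. Groups of size below $2m$ therefore contain at most $\beta N+2mJ\le2\beta N$ points. In total, the number of bad points is at most $4\beta N/(w^2\gamma)=\delta N/2$.

*Good groups are compared correctly.* Let $B^\circ$ be the non-minority part of a good group $B$. Then $|B^\circ|\ge m$. Applying (F1) with one factor padded by zero columns gives
$$\cos\angle_Y(B,B^\circ)\ge\sqrt{|B^\circ|/|B|}\ge\cos(g/3).$$
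By Lemma 3.1, (F2) and (2), two good groups with the same label satisfy
$$\angle_Y(B,B')\le\theta_{\rm in}+2\alpha+2g/3<\theta_0,$$
and two with different labels satisfy
$$\angle_Y(B,B')\ge\theta_{\rm out}-2\alpha-2g/3>\theta_0.$$
Thus, for every good $i\in C_k$, the set $\Gamma_i\triangle C_k$ contains only bad points.

*The output is correct.* Two good points of one cluster have $|\Gamma_i\triangle\Gamma_j|\le\delta N/2$. Each cluster has more than $\delta N/2$ good points, so every good point is stable. Conversely, for a stable $i$, one of the witnessing indices $j$ is good, and hence $|\Gamma_i\triangle C_k|\le\delta N$ for some $k$.

Two such sets differ in at most $2\delta N$ elements if they correspond to the same cluster. Otherwise they differ in at least $2wN-2\delta N>2\delta N$ elements. Step 5 therefore outputs exactly one set per cluster, and (3) holds. □

**Proof of Lemma 4.1.** Let $a$ denote the sum, and suppose that $a\ge\beta N$. Then $a\ge m$. Choose $A\subset C_k$ and $A'\subset C_l$, both of size $a$, that have equally many points in each group. Put
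$$f=(\mathbf 1_A-\mathbf 1_{A'})/a,\qquad\Delta=\sum_if_iz_iz_i^T.$$

We first bound $\|\Delta\|_*$ from below. Define the trace-one matrix
$$\Omega_A=(Z_AZ_A^T/a)\oplus(1-\|Z_A\|_F^2/a)$$
of order $n+1$. By (F1) and the constraint $z_i^T\bar y_i\ge\cos\alpha$, its angle to $\Sigma_A^Y\oplus0$ is at most $\alpha$. The same holds for $A'$. Lemma 3.1, (F2) and (2) now give
$$\angle(\Omega_A,\Omega_{A'})\ge\theta_{\rm out}-4\alpha\ge2g.$$
Since $\Omega_A-\Omega_{A'}=\Delta\oplus(-\operatorname{tr}\Delta)$, (F3) yields
$$\|\Delta\|_*\ge1-\cos2g\ge g^2.\tag{5}$$

For the upper bound, factor the block matrix of Step 1 as $R=U^TU$, $Z=U^TV$ and $G=V^TV$. Then $\Delta=U^TEU$ with $E=V\operatorname{diag}(f)V^T$. Hölder's inequality for Schatten norms, with exponents $4,2,4$, gives $\|\Delta\|_*\le\|R\|_F\|E\|_F$. Therefore
$$\|\Delta\|_*^2\le\sum_{i,j}f_if_jG_{ij}^2\le\sum_if_i^2G_{ii}^2+\Bigl\|\sum_if_i\varphi_i\Bigr\|^2+\tau N\|f\|^2,$$
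where the last step splits the spectrum of $H$ at $\tau N$.

The first term is at most $cK/\beta^2$ by (4). The second is at most $\tau$, because the points of $A$ and $A'$ can be paired within cubes. The third is at most $2\tau/\beta$. The total is at most $g^4/2+3g^4/8$, contradicting (5). □

### 4.3 Proof of Theorem 3.3

*(a)* We verify the hypotheses of Theorem 3.2 with $g=(\theta-4\alpha)/4$, $K=4\kappa/(w^3\delta)$ and $m=cN$. We take $c'\le c$, so that $d\le m$.

*Flatness.* Let $R=(\sum_k|C_k|\Sigma_k/N)^{1/2}$. Its range contains the data almost surely, and
$$\|R\|_F=1,\qquad\operatorname{tr}R\le\sqrt{Ld},\qquad\Sigma_k\preceq R^2/w.$$
For $i\in C_k$ and $j\ne i$, conditioning on $x_j$ gives
$$\mathbb EG_{ij}^4\le\kappa\,\mathbb E(x_j^TR^\dagger\Sigma_kR^\dagger x_j)^2\le\kappa/w^2.$$
Expanding $G_{ii}$ in an eigenbasis of $R$ and using Minkowski's inequality gives
$$\mathbb EG_{ii}^2\le\kappa(\operatorname{tr}R^\dagger\Sigma_k)^2\le\kappa Ld/w^2.$$
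The sum in Definition 2.3 thus has mean at most $2\kappa N^2/w^3$. By Markov's inequality, flatness fails with probability at most $\delta/2$.

*Group angles.* With $Q$ ranging over symmetric matrices, let
$$\Xi_k=\sup_{\|Q\|\le1}\sum_{i\in C_k}\bigl|x_i^TQx_i-\operatorname{tr}Q\Sigma_k\bigr|.$$
Symmetrization and contraction [16, Ch. 11], with independent random signs $\zeta_i$, give
$$\mathbb E\,\Xi_k\le N\sqrt\nu+4\,\mathbb E\Bigl\|\sum_{i\in C_k}\zeta_i(x_ix_i^T-\Sigma_k)\Bigr\|_*\le N\sqrt\nu+4\sqrt{dN}.$$
The last step holds because the matrix has rank at most $d$ and mean squared Frobenius norm at most $N$.

Changing one point changes $\Xi_k$ by at most $2$. By the bounded differences inequality, with probability at least $1-LN^{-2}$,
$$\max_k\Xi_k\le\omega N,\qquad\omega=\sqrt\nu+4\sqrt{d/N}+2\sqrt{(\log N)/N}.\tag{6}$$
On this event, every $A\subset C_k$ with $|A|\ge m$ has $\|\Sigma_A^X-\Sigma_k\|_*\le\omega N/m$. By (F3), $\angle(\Sigma_A^X,\Sigma_k)\le2\sqrt{\omega N/m}$. Hence
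$$\theta_{\rm in}(m)\le4\sqrt{\omega N/m},\qquad\theta_{\rm out}(m)\ge\theta-4\sqrt{\omega N/m}.\tag{7}$$
Since $N\ge1/c'$, a small enough $c'$ ensures $4\sqrt{\omega/c}\le g$ and $LN^{-2}\le\delta/2$. Then (2) holds with $\theta_0=\theta/2=2\alpha+2g$, which proves (a).

*(b)* We use the standard two-point argument. Suppose that two models are coupled so that $\|x_i-x_i'\|\le2\varepsilon$ for all $i$, on an event of probability $p$. On that event, let both produce the observations $(x_i+x_i')/2$. Let $D$ be the error of one true partition relative to the other. By the triangle inequality, every algorithm has
$$\text{expected error at least }pD/2\text{ in one of the models.}\tag{8}$$

Take three blocks of $M$ indices, and independent uniform unit vectors $a_i\in\mathbb R^d$. Place point $i$ at $(\cos\phi,\sin\phi)^T\otimes a_i$. The angle $\phi$ depends on the block: it is $(0,0,\theta)$ in the first model and $(-\theta/2,\theta/2,\theta/2)$ in the second. Add to both models the same $L-2$ clusters of $M$ points, in further orthogonal subspaces.

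In each model, the first two subspaces have all principal angles equal to $\theta$. Corresponding points are at distance at most $2\sin(\theta/4)$, and the middle block changes cluster. So (8) applies with $p=1$ and $D=M$. □

### 4.4 Proof of Theorem 3.4: Upper Bound

Put $\sigma=\sqrt{1-\rho^2}$ and $\eta=C_0\sqrt{(\log N)/d}$, where $C_0$ is a large absolute constant. Then $\eta=o(\varepsilon)$. The next lemma is proved in the Appendix.

**Lemma 4.2.** *With probability $1-O(N^{-2})$, the clean data satisfy (6) with $\nu=2/d$, together with the following.*

- **(R1)** *$\operatorname{dist}(x_i,\mathcal S_k)\ge\sigma-\eta$ for $i\notin C_k$.*
- **(R2)** *$\|X_{C_k}^Tu\|\ge\bigl(1-\sqrt{d/|C_k|}-\eta\bigr)\sqrt{|C_k|/d}\,\|u\|$ for $u\in\mathcal S_k$.*
- **(R3)** *$\|WX_A\|_F\le\|W\|_F\bigl(1+14\sqrt{|A|/d}\bigr)+\eta\|W\|\sqrt{|A|}$ for all index sets $A$ and matrices $W$.* □

An *explanation* of the observations is a choice of subspaces, partition and unit points that is allowed by the model, has the properties in Lemma 4.2, and satisfies $\|x_i-y_i\|\le\varepsilon$. The truth is an explanation except on an event that contributes $O(1/N)$ to the expected error. Fix one explanation, chosen from the observations alone, and call its clusters $B_1,\dots,B_L$.

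Every other explanation can be relabeled so that $|C_k\triangle B_k|=o(N)$. To see this, take $m=\sqrt\omega N=o(N)$. By (1) and (7), both explanations have $\theta_{\rm in}(m)=o(1)$ and $\theta_{\rm out}(m)\ge\arccos\rho-o(1)$. By Lemma 3.1, their group angles differ by at most $4\alpha=o(1)$. Thus each row and column of the table $(|C_k\cap B_l|)$ has at most one entry of size at least $m$. It has exactly one because $wN>Lm$.

Fix $k$, and attach to each relabeled explanation the matrix $\xi=\sqrt{d/|B_k|}\,X_{B_k}$. All these matrices lie within Frobenius distance $\varepsilon\sqrt d$ of $\sqrt{d/|B_k|}\,Y_{B_k}$. The next lemma, proved at the end of this subsection, says that the labels are nearly a Lipschitz function of $\xi$.

**Lemma 4.3.** *Uniformly over pairs of explanations,*
$$\sigma\|\mathbf 1_{C_k}-\mathbf 1_{C_k'}\|\le(1+o(1))\|\xi-\xi'\|_F+o(\varepsilon\sqrt d).\qquad\square$$

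Consider the smallest ball containing the finitely many vectors $\mathbf 1_{C_k}$ that arise from explanations. Let $s_k$ be its center and $r_k$ its radius. The center is a convex combination of those vectors that lie on the boundary. Choose one explanation for each of them, and draw two independently with these weights. Then
$$r_k^2=\tfrac12\mathbb E\|\mathbf 1_{C_k}-\mathbf 1_{C_k'}\|^2,\qquad\tfrac12\mathbb E\|\xi-\xi'\|_F^2=\mathbb E\|\xi-\mathbb E\xi\|_F^2\le\varepsilon^2d.$$
Lemma 4.3 and Minkowski's inequality give $r_k^2\le(1+o(1))\varepsilon^2d/\sigma^2$. In particular, the true clusters satisfy
$$\sum_k\|s_k-\mathbf 1_{C_k}\|^2\le(L+o(1))\,\varepsilon^2d/\sigma^2.\tag{9}$$

It remains to round without loss. For an index $i$, let $u=(s_1(i),\dots,s_L(i))$ and
$$\pi_k=(1-\|u-\mathbf 1_{\{k\}}\|^2)_+=(2u_k-\|u\|^2)_+.$$
If exactly $q$ of these numbers are positive, their sum is at most $2\sqrt q\|u\|-q\|u\|^2\le1$. We can therefore give $i$ each label $k$ with probability at least $\pi_k$. If $i\in C_k$, the label is wrong with probability at most $\|u-\mathbf 1_{\{k\}}\|^2$. Summing over $i$ and using (9) proves the upper bound. □

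**Proof of Lemma 4.3.** Drop the subscript $k$. Let $p_t\in\mathcal S$ and $p_t'\in\mathcal S'$ be principal vectors, with principal angles $\phi_t$. Put $b_t=1-\cos\phi_t$ and $D^2=2\sum_tb_t$. We compare both sides of the lemma with $D$.

Let $W=\sum_t\sqrt{b_t}\,p_tp_t^T$, and define $W'$ from the $p_t'$. For $x=\sum_ta_tp_t$ and $x'=\sum_ta_t'p_t'$,
$$\|x-x'\|^2=\sum_t(a_t^2+a_t'^2-2a_ta_t'\cos\phi_t)\ge\|Wx\|^2+\|W'x'\|^2.\tag{10}$$
Let $I=B\cap C\cap C'$, so that $|C\setminus I|=o(N)$. Applying (R2) to $C$ and (R3) to $C\setminus I$ gives
$$\sqrt{d/|B|}\,\|WX_I\|_F\ge(1-o(1))D/\sqrt2-\eta\sqrt d.$$
The same bound holds for $W'X_I'$. Summing (10) over $I$, we obtain
$$D\le(1+o(1))\|\xi-\xi'\|_F+2\eta\sqrt d.\tag{11}$$
In particular, $D=O(\varepsilon\sqrt d)=o(\sqrt d)$.

Next let $h_t=(p_t+p_t')/\|p_t+p_t'\|$. These bisectors are orthonormal. Put $V=\sum_t\sqrt{2b_t}\,h_th_t^T$, so that $\|V\|_F=D$ and $\|V\|\le\sqrt2$. For $x=\sum_ta_tp_t\in\mathcal S$,
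$$\|Vx\|^2=\sum_ta_t^2(1-\cos\phi_t)(1+\cos\phi_t)=\operatorname{dist}(x,\mathcal S')^2.$$
By symmetry, $\|Vx'\|=\operatorname{dist}(x',\mathcal S)$ for $x'\in\mathcal S'$. So the single matrix $V$ detects both the points that leave the cluster and those that enter it.

Since $\|x_i-x_i'\|\le2\varepsilon$, (R1) for the two explanations gives $\|Vx_i\|\ge\sigma-\eta-5\varepsilon$ for all $i\in C\triangle C'$. With $a=|C\triangle C'|$, (R3) now yields
$$(\sigma-\eta-5\varepsilon)\sqrt a\le D+\bigl(14D/\sqrt d+\sqrt2\,\eta\bigr)\sqrt a.$$
Thus $\sigma\sqrt a\le(1+o(1))D$, and (11) completes the proof. □

### 4.5 Proof of Theorem 3.4: Lower Bound

Give every cluster $N/L$ points. Place $\lfloor L/2\rfloor$ pairs of clusters in mutually orthogonal copies of $\mathbb R^{2d}$, and any remaining cluster orthogonally to them. Within each pair we will exchange $s$ points of one cluster for $s$ points of the other, where $s=o(d)$.

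*The first model.* Let $\mathcal S_1,\mathcal S_2$ be the ranges of isometries $E_1,E_2:\mathbb R^d\to\mathbb R^{2d}$ with $E_1^TE_2=\rho I$. Single out $2s$ *special* points $E_1a_t$ and $E_2a_{s+t}$, $t\le s$, where the $a_t$ are independent uniform unit vectors.

With probability $1-o(1)$, all singular values of $[a_1\cdots a_{2s}]$ are $1+o(1)$, by the Gaussian bounds recalled in the Appendix. Its polar factor $[f_1\cdots f_{2s}]$ is then within Frobenius distance $o(\sqrt s)$ of it. Complete the $f_t$ to an orthonormal basis, and put $p_t=E_1f_t$ and $q_t=E_2f_t$.

*An exchange map.* For $t\le s$, define unit vectors $u_t,u_t'$ by
$$q_t=\rho p_t+\sigma u_t,\qquad p_{s+t}=\rho q_{s+t}+\sigma u_t'.$$
Let $O_0$ be the orthogonal involution that fixes $p_t$ and $q_{s+t}$ and swaps $u_t$ with $u_t'$ for $t\le s$, and that swaps $p_t$ with $q_t$ for $t>2s$.

Both $\mathcal S_1$ and $O_0\mathcal S_2$ contain $p_t$ for $t>2s$. Inside $\operatorname{span}\{p_t,q_{s+t},u_t'\}$, they are planes with unit normals $\sigma q_{s+t}-\rho u_t'$ and $\sigma p_t-\rho u_t'$. These normals have inner product $\rho^2$. So $s$ principal angles have cosine $\rho^2$, and the others vanish. Matching principal vectors gives an isometry $J_0:\mathcal S_1\to O_0\mathcal S_2$ with
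$$\|(J_0-I)P_1\|_F^2=2s(1-\rho^2).$$

The squared sines of the principal angles between $\operatorname{span}\{p_t,q_{s+t}:t\le s\}$ and the span of the special points sum to $o(s)$. Rotating through these angles gives an orthogonal $U$ that maps the first span to the second, with $\|U-I\|_F=o(\sqrt s)$. Hence $O=UO_0U^T$ fixes every special point, and $\|O-O_0\|_F=o(\sqrt s)$.

The isometry $J_1=OO_0J_0:\mathcal S_1\to O\mathcal S_2$ therefore satisfies
$$\|(J_1-I)P_1\|_F\le(\sigma+o(1))\sqrt{2s}.$$
Since $O_0$ is an involution, the same argument gives an isometry $J_2:\mathcal S_2\to O\mathcal S_1$ with the same bound. All these maps depend only on the special points.

*The second model.* Give labels $1$ and $2$ to the subspaces $O\mathcal S_2$ and $O\mathcal S_1$. Keep the special points where they are, so that each of them changes label. Replace every other point $x_i$ of cluster $k$ by $x_i'=J_kx_i$, keeping its label.

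After applying $O^{-1}$, this configuration consists of independent uniform points on the fixed subspaces $\mathcal S_2,\mathcal S_1$. Apply one independent Haar-distributed orthogonal map $Q$ to both configurations. Since $QO$ is again Haar-distributed and independent of the points, each configuration is a mixture of admissible models.

By (12) in the Appendix, with probability $1-o(1)$,
$$\max_i\|x_i-x_i'\|\le(\sigma+o(1))\sqrt{2s/d}+2\eta.$$
This is at most $2\varepsilon$ for a suitable $s=(2-o(1))\varepsilon^2d/\sigma^2$. The two partitions are at distance $2s\lfloor L/2\rfloor$, so (8) gives the lower bound. □

## 5 CONCLUSION

Measuring coherence between groups of points leads to a guarantee under bounded noise that is exactly tight. A fixed number of high-dimensional clusters at Bures angle $\theta$ can be recovered almost entirely, in polynomial time, when $\varepsilon<\sin(\theta/4)$. No algorithm can guarantee this at or above that level. For uniform data, small noise and even $L$, the unavoidable error is asymptotically $\varepsilon^2d/(1-\rho^2)$ points per cluster. It remains open to attain this constant efficiently, to determine it for odd $L$, and to reach the breakdown point with time and sample size both polynomial in $L$.

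## APPENDIX

We prove Lemma 4.2. Property (6) was shown in Section 4.3.

Let $F$ be a function of independent uniform points on unit spheres of $d$-dimensional subspaces, and suppose that $F$ is $1$-Lipschitz in the Frobenius norm. The logarithmic Sobolev inequality on the sphere and its tensorization [17, Ch. 5] give
$$\Pr(|F-\mathbb EF|\ge t)\le2e^{-dt^2/4}.\tag{12}$$
If $F\ge0$, it follows that $\mathbb EF$ is within $\sqrt{8/d}$ of $(\mathbb EF^2)^{1/2}$.

*(R1).* The function $\operatorname{dist}(x_i,\mathcal S_k)$ is $1$-Lipschitz, and its second moment is at least $\sigma^2$. Apply (12) and a union bound.

*(R2).* The singular values of a $p\times q$ standard Gaussian matrix, with $p\ge q$, lie in $\sqrt p\pm(\sqrt q+t)$ with probability at least $1-2e^{-t^2/2}$ [18, Cor. 5.35]. Write the points of $C_k$ as normalized Gaussian vectors. Apply this bound with $t=3\sqrt{\log N}$ to their matrix and to each vector.

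*(R3).* Fix $A$, and let $a=|A|$. For a unit vector $u$, the function $\|X_Au\|$ is $1$-Lipschitz with second moment $1$. Take a $1/4$-net of the unit sphere of $\mathbb R^a$ with at most $9^a$ elements. By (12), with probability at least $1-2\cdot9^ae^{-4a}>1/2$, every $u$ in the net satisfies
$$\bigl|\|X_Au\|-1\bigr|\le t:=7\sqrt{a/d}.$$
On this event, $\|X_A^TX_A-I\|\le2(2t+t^2)$ by [18, Lemma 5.4], and so $\|X_A\|\le1+2t$.

Let $F$ be the Frobenius distance from $X_A$ to the set of matrices of spectral norm at most $1+2t$. It is $1$-Lipschitz and vanishes with probability above $1/2$, so (12) gives $\mathbb EF\le3/\sqrt d$. Applying (12) again, $F\le\eta\sqrt a$ except with probability $2N^{-3a}$. A union bound over all $A$ costs $O(N^{-2})$.

Thus every $X_A$ is the sum of a matrix of spectral norm at most $1+14\sqrt{a/d}$ and a matrix of Frobenius norm at most $\eta\sqrt a$. Multiplying by $W$ gives (R3). □
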